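\documentclass[aps,prx,twocolumn,nofootinbib,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\DB}{D_{\rm B}}
\newcommand{\DF}{D_{\rm F}}

\begin{document}

\title{Temporal State Tomography in Subexponentially Many Runs via Sparse Quantum Snapshotting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A temporal state encodes the quasiprobabilities of a quantum process across many times, and its size grows exponentially with the number of time steps. Here we show that all these quasiprobabilities can nevertheless be learned at subexponential cost. For a $d$-level system with $n$ time steps and an arbitrary non-Markovian environment, $d^{\Theta(\sqrt{n\log(1/\varepsilon)})}$ runs are necessary and sufficient to learn every temporal Kirkwood--Dirac quasiprobability, for every choice of measurements, to additive error $\varepsilon$. The upper bound uses nonadaptive quantum snapshotting, and the lower bound holds even with unlimited quantum memory. The main tool is an approximate inclusion--exclusion formula for noncommuting effects. In normalized Frobenius distance, we determine how the cost depends on the lifetime of a quantum memory, and show that one ancilla qubit makes tomography possible in polynomial time. In the unnormalized Frobenius norm, the optimal cost for a qubit at constant error is $4^n$ up to polynomial factors.
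\end{abstract}

\maketitle

\emph{Introduction.} ---
A basic question in quantum information is how many experiments it takes to learn an unknown quantum object. For a density operator in trace distance, the answer is set by the number of its parameters~\cite{QST}. Temporal states extend density operators to a system observed at several times~\cite{PDO,JMK,JX,LK}. Their Kirkwood--Dirac (KD) versions are equivalent to temporal quasiprobability distributions (TQDs), which they return through a temporal Born rule.

Jia~\cite{Jia} introduced the corresponding learning task and solved it by quantum snapshotting~\cite{Wang}, in which the outcomes of single-time instruments are combined with complex weights. For a $d$-level system at times $t_0,\dots,t_n$, his sample bound contains the number $M=d^{4(n+1)}$ of instrument trajectories as a factor. He left open the optimal instruments and the true sample complexity.

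\begin{definition}[Temporal state tomography (TST)]
Fix a type of temporal state and a distance $D$. A TST protocol uses $N$ independent runs of an unknown process, with access to the system at times $t_0,\dots,t_n$. For every process, it must output an estimate $\hat\Upsilon$ of the temporal state $\Upsilon$ with
\begin{equation}
\mathbb P\big[D(\Upsilon,\hat\Upsilon)\le\varepsilon\big]\ge1-\delta .
\end{equation}
The least such $N$ is the sample complexity. Unless stated otherwise, $\delta=1/3$.
\end{definition}

There are two reasons to expect an exponential answer. First, every state of $n+1$ qudits is the temporal state of a process that presents the qudits one at a time, so TST in trace norm needs $\Omega(d^{2n})$ runs. Second, Du, Ma, Vedral and Sun~\cite{Du} proved that even one ordered correlator of unitary observables is exponentially hard to measure without an ancilla. They also showed that one ancilla qubit efficiently gives this correlator and all nested correlators of a fixed list of observables, and they gave lower bounds for limited coherence time.

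In this work, we show that the cost is subexponential when a temporal state is judged by the quasiprobabilities that it predicts. Let $\ell=\log_2(1/\varepsilon)$. Our main result, Theorem~\ref{thm:main}, is that learning all of them at once takes
\begin{equation}
N=d^{\,\Theta(\sqrt{n\ell})}
\end{equation}
runs. No assumption is made on the Markov order, the size of the environment or the coupling strength. Snapshotting attains this rate if each run probes only about $\sqrt{n\ell}$ randomly chosen times. We also obtain upper and lower bounds for two Frobenius distances; see Table~\ref{tab:summary}.

\begin{table*}[t]
\caption{Worst-case sample complexity, with $\ell=\log_2(1/\varepsilon)$. In the first row, $\kappa_p$ is the norm of the reconstruction map.}
\label{tab:summary}
\footnotesize
\begin{ruledtabular}
\begin{tabular}{llll}
Target & Quantum memory & Runs & Source\\ \hline
Schatten $p$-norm & none & $O(\kappa_p^2M\log M/\varepsilon^2)$ & Ref.~\cite{Jia}\\
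All quasiprobabilities & none or unlimited & $d^{\Theta(\sqrt{n\ell})}$ & Theorem~\ref{thm:main}\\
Normalized Frobenius, $d=2$ & lasts $\tau$ times & $2^{\Theta(\min\{\sqrt{n\ell},\,n/\tau\})}$, up to ${\rm poly}(n/\varepsilon)$ & Theorem~\ref{thm:memory}(a)\\
Normalized Frobenius & one qubit & $O(d^2n^4/\varepsilon^6)$ & Theorem~\ref{thm:memory}(b)\\
Frobenius, $d=2$, fixed $\varepsilon$ & unlimited & $4^n$, up to ${\rm poly}(n)$ & Theorem~\ref{thm:frob}
\end{tabular}
\end{ruledtabular}
\end{table*}

\vspace{1em}
\emph{Multi-time processes and the Born distance.} ---
A process consists of a unit vector $\xi\in\mathbb C^d\otimes\mathcal H_{\rm env}$ and unitaries $U_1,\dots,U_n$ on this space, where $U_k$ evolves from $t_{k-1}$ to $t_k$. The environment may have any finite dimension, so mixed states, channels and memory effects are included. Write $X(t_k)$ for a system operator $X$ in the Heisenberg picture. The left KD temporal state is defined by
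\begin{equation}
\Tr[\Upsilon\,(X_n\otimes\cdots\otimes X_0)]=\bra\xi X_n(t_n)\cdots X_0(t_0)\ket\xi .
\end{equation}
For the doubled KD state, a second string $Y_0(t_0)\cdots Y_n(t_n)$ is inserted directly after $\bra\xi$. In both cases the right side has the form $\bra\xi\pi_m(X_m)\cdots\pi_1(X_1)\ket\xi$. Here each $\pi_k$ is a Heisenberg map, and the number of \emph{slots} is $m=n+1$ or $m=2n+2$.

A \emph{temporal event} $\mathbf A$ consists of an idle finite-dimensional reference system in a pure state $\zeta$, and effects $0\le A_k\le I$ on the system and reference. Its quasiprobability is
\begin{equation}\label{eq:Q}
Q_\Upsilon(\mathbf A)=\bra{\xi,\zeta}\pi_m(A_m)\cdots\pi_1(A_1)\ket{\xi,\zeta},
\end{equation}
which is linear in $\Upsilon$. We define the \emph{Born distance} by
\begin{equation}
\DB(\Upsilon,\Upsilon')=\sup_{\mathbf A}|Q_\Upsilon(\mathbf A)-Q_{\Upsilon'}(\mathbf A)| .
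\end{equation}
For one slot this is the trace distance. In general it bounds the error in every entry of every TQD and of its marginals, for all POVMs. Right KD and Margenau--Hill quasiprobabilities are complex conjugates and real parts of these entries, so they are covered too. For doubled states, $\DB$ also controls the probability of every outcome string of every sequence of L\"uders measurements.

Let $W_\mu$, $\mu\in\mathbb Z_d^2$, be the Weyl operators. For a string $\vec\mu$, put $T(\vec\mu)=\bra\xi\pi_m(W_{\mu_m})\cdots\pi_1(W_{\mu_1})\ket\xi$. The \emph{normalized Frobenius distance} is the root-mean-square error of these correlators,
\begin{equation}
\DF(\Upsilon,\Upsilon')=d^{-m/2}\|\Upsilon-\Upsilon'\|_2=\big(\E_{\vec\mu}|T-T'|^2\big)^{1/2}.
\end{equation}
The temporal states of any two processes satisfy
\begin{equation}\label{eq:FB}
\DF^2\le2\DB .
\end{equation}
To see this, take a third process $(\xi'',\pi'')$ and set $A_k=d^{-2}\sum_\mu W_\mu\otimes\overline{\pi''_k(W_\mu)}$ and $\zeta=\overline{\xi''}$. Each $A_k$ is the average of a unitary representation of $\mathbb Z_d^2$, hence a projector. Moreover $Q_\Upsilon(\mathbf A)=\E_{\vec\mu}T\overline{T''}$. Thus $|\E_{\vec\mu}(T-T')\overline{T''}|\le\DB$, and the choices $T''=T$ and $T''=T'$ give Eq.~\eqref{eq:FB}.

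\vspace{1em}
\emph{Inclusion--exclusion for temporal quasiprobabilities.} ---
Classically, the probability that $m$ events all occur is fixed to error $\gamma$ by the joint probabilities of $O(\sqrt{m\log(1/\gamma)})$ events at a time~\cite{IE}. The usual proofs apply a polynomial to the number of events that occur. No such count exists for an ordered product of noncommuting effects, but the conclusion still holds.

\begin{theorem}\label{thm:IE}
Let $0<\ln(1/\gamma)\le16m$, and put
\begin{equation}\label{eq:K}
K=\big\lceil5\sqrt{m\ln(1/\gamma)}\,\big\rceil,\qquad\alpha=\frac{K}{e^2m}.
\end{equation}
There are numbers $c_0,\dots,c_K$, depending only on $m$ and $\gamma$, with $|c_j|\le\gamma e^K\alpha^j$, such that any operators $0\le E_k\le I$ satisfy
\begin{equation}\label{eq:IE}
\Big\|E_m\cdots E_1-\sum_{|J|\le K}c_{|J|}\prod_{k\in J}(I-E_k)\Big\|\le\gamma .
\end{equation}
Here $J\subseteq\{1,\dots,m\}$, larger $k$ stand to the left, and $\|\cdot\|$ is the operator norm.
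\end{theorem}

\begin{proof}
Consider the ordered product
\[
\varphi(w)=\prod_k[E_k+w(I-E_k)]=\sum_j(w-1)^jS_j ,
\]
where $S_j=\sum_{|J|=j}\prod_{k\in J}(I-E_k)$. Each factor of $\varphi(w)$ is normal, with spectrum on the segment from $w$ to $1$. Hence $\|\varphi(w)\|\le1$ for $|w|\le1$.

Since $K\le20m$, we have $\alpha<\pi$. Let $\rho(t)=\gamma^{1-\pi/\alpha}$ on the arc $|t|\le\alpha$, and $\rho(t)=\gamma$ elsewhere in $[-\pi,\pi]$. The outer function
\[
g(w)=\exp\int_{-\pi}^{\pi}\frac{e^{it}+w}{e^{it}-w}\ln\rho(t)\,\frac{dt}{2\pi}
\]
is bounded and analytic in the disk, and $|g(e^{it})|=\rho(t)$ almost everywhere~\cite{Rudin}. Also $g(0)=1$, because $\ln\rho$ has mean zero. The mean value property gives
\[
E_m\cdots E_1=\varphi(0)=\int_{-\pi}^{\pi}g(e^{it})\varphi(e^{it})\,\frac{dt}{2\pi}.
\]
The integral off the arc has norm at most $\gamma(1-\alpha/\pi)$. On the arc, $|g|\le\gamma e^K$ because $K^2\ge\pi e^2m\ln(1/\gamma)$. There we also have $|e^{it}-1|\le\alpha$, so the terms of $\varphi$ with $j>K$ have total norm at most
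\[
\sum_{j>K}\binom mj\alpha^j\le\sum_{j>K}\frac{(K/e^2)^j}{j!}\le e^{-K}.
\]
Dropping them costs at most $\gamma\alpha/\pi$. What remains is the sum in Eq.~\eqref{eq:IE}, with $c_j=\int_{-\alpha}^{\alpha}g(e^{it})(e^{it}-1)^j\,dt/2\pi$.
\end{proof}

Recovering an analytic function from a short arc is Carleman's method. Related estimates are used for Littlewood polynomials and in trace reconstruction~\cite{Arc}. With $E_k=\pi_k(A_k)$, Theorem~\ref{thm:IE} shows that two temporal states with the same $K$-slot marginals are within Born distance $2\gamma$.

\vspace{1em}
\emph{Temporal state tomography based on sparse snapshotting.} ---
For a unitary $W$, the Kraus operators $M_a=(I+i^aW)/\sqrt8$, $a\in\mathbb Z_4$, form an instrument, and
\begin{equation}\label{eq:snap}
\sum_ai^{-a}M_a\,\varrho\,M_a^\dagger=\tfrac12W\varrho .
\end{equation}
Decompositions of this type appear in Refs.~\cite{Wang,MF}. Using $W^\dagger$ and conjugate weights gives $\frac12\varrho W$. This serves the additional slots of a doubled state, with two instruments applied in succession when both slots of a time are used.

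A \emph{setting} $\vec\mu$ assigns to each slot a Weyl label or the symbol $\varnothing$, which means that nothing is done. Put $W_\varnothing=I$, and let $|\vec\mu|$ count the active slots. By Eq.~\eqref{eq:snap}, the product of the weights observed in one run has modulus one and mean
\begin{equation}
F(\vec\mu)=2^{-|\vec\mu|}\,T(\vec\mu).
\end{equation}

Measuring the $\binom mK$ marginals separately would put an extra logarithm in the exponent. We avoid this by learning $F$ as a matrix product state (MPS). At any cut between slots, $F$ is an inner product of two vectors of norm at most one, and this property alone is enough.

\begin{lemma}\label{lem:sweep}
Let $\nu$ be a distribution with full support on an alphabet $\Sigma$ of size $q$, and let $F:\Sigma^m\to\mathbb C$. Assume that at each cut, $F(x,y)=u(x)\cdot v(y)$ for prefixes $x$ and suffixes $y$, with finite-dimensional vectors of norm at most one. Assume that a run with any chosen setting returns an unbiased estimate of $F$ at that setting, of modulus at most one. Then, for $0<\eta\le1$,
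\[
O\big(qm^4\eta^{-6}\log(2/\delta)\big)
\]
nonadaptive runs give an MPS $\hat F$ of bond dimension $O(m/\eta^2)$ such that $\|F-\hat F\|_{L^2(\nu^m)}\le\eta$ with probability at least $1-\delta$. The number of arithmetic operations is polynomial in the number of runs.
\end{lemma}

The proof is given in Appendix~\ref{app:sweep}. To predict an event, expand $I-A_k=\sum_\mu W_\mu\otimes\Gamma_{k,\mu}$, set $\Gamma_{k,\varnothing}=I$, and put $b(\vec\mu)=\bra\zeta\Gamma_{m,\mu_m}\cdots\Gamma_{1,\mu_1}\ket\zeta$. Our estimator is
\begin{equation}\label{eq:est}
\hat Q(\mathbf A)=\sum_{|\vec\mu|\le K}c_{|\vec\mu|}\,2^{|\vec\mu|}\,b(\vec\mu)\,\hat F(\vec\mu).
\end{equation}
This is a contraction of two MPSs with a counter for $|\vec\mu|$. Its cost is polynomial in the number of runs and in the dimension of the reference.

\vspace{1em}
\emph{Optimal sample complexity.} ---
We now prove the main result.

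\begin{theorem}[Sample complexity in Born distance]\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that the following holds for left and for doubled KD states, for all $d\ge2$, $n\ge n_0$ and $2^{-n}\le\varepsilon\le1/16$.

(a) Nonadaptive snapshotting with the instruments of Eq.~\eqref{eq:snap} achieves TST in $\DB$ using $d^{\,C\sqrt{n\ell}}\log(2/\delta)$ runs. Its output is the temporal state of a process.

(b) Every protocol needs at least $d^{\,c\sqrt{n\ell}}$ runs, even with adaptive operations and unlimited quantum memory across runs. This already holds for events made of rank-one projectors with no reference.
\end{theorem}

\begin{proof}[Proof of (a)]
We use only that $\varepsilon\le1$ and $\ln(4/\varepsilon)\le16m$. Take $\gamma=\varepsilon/4$ in Theorem~\ref{thm:IE}. Let $\nu$ give probability $1/(1+\alpha)$ to $\varnothing$ and be uniform otherwise. Apply Lemma~\ref{lem:sweep} with $\eta=(7d)^{-K}$. Since $m\le K^2$, this takes $d^{O(K)}\log(2/\delta)$ runs. Suppose that it succeeds.

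If $\hat F$ is replaced by $F$ in Eq.~\eqref{eq:est}, the result is within $\gamma$ of $Q_\Upsilon(\mathbf A)$ by Theorem~\ref{thm:IE}. It remains to bound the effect of this replacement.

For a set $J$ of slots, let $e_J$ be the root mean square of $|F-\hat F|$ over the $d^{2|J|}$ settings with active set $J$. We have $\sum_\mu\Gamma_{k,\mu}^\dagger\Gamma_{k,\mu}=d^{-1}\Tr_{\rm sys}(I-A_k)^2\le I$, so $|b|^2$ sums to at most one over these settings. By Cauchy--Schwarz, the replacement changes $\hat Q$ by at most
\begin{align*}
\sum_{|J|\le K}|c_{|J|}|(2d)^{|J|}e_J&\le\gamma(2ed)^K\sum_J\alpha^{|J|}e_J\\
&\le\gamma(2ed)^K(1+\alpha)^m\eta\ \le\ \gamma .
\end{align*}
The second step uses that $J$ has probability $\alpha^{|J|}/(1+\alpha)^m$ under $\nu^m$. The third uses $(1+\alpha)^m\le e^{K/e^2}$ and $2e^{1+1/e^2}<7$.

Thus $|\hat Q-Q_\Upsilon|\le2\gamma$ for all events at once. Output the temporal state of any process with this property. One exists, and it is within $4\gamma=\varepsilon$ of $\Upsilon$.
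\end{proof}

The lower bound hides a password in the process. Projectors can enter the password by Zeno dragging~\cite{AV}, but an experimenter has to search for it.

\begin{proof}[Proof of (b)]
Left states are marginals of doubled states, so it suffices to treat left states. For an integer $L>2\sqrt{n/\ell}$, put
\begin{equation}\label{eq:blocks}
B=\lfloor n/L\rfloor,\qquad h=BL,\qquad\theta=\frac{\pi}{2L}.
\end{equation}
The function $-\ln(\cos\theta)/\theta^2$ is increasing and $\theta\le\pi/4$, so $\cos\theta\ge2^{-2/L^2}$. Hence
\begin{equation}\label{eq:zeno}
\cos^h\theta\ge2^{-2n/L^2}>\sqrt\varepsilon\ge4\varepsilon .
\end{equation}
Take the least such $L$. Then $L\le3\sqrt{n/\ell}$ and $B\ge\sqrt{n\ell}/3-1$.

Divide $t_0,\dots,t_{h-1}$ into $B$ blocks of $L$ times. The environment has $B$ qudits, and all qudits start in $\ket0$. There is no evolution within a block. After block $b$, the system is swapped with environment qudit $b$. For a nonzero string $s\in\mathbb Z_d^B$, the process $\mathfrak P_s$ follows the last swap with the transposition
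\[
\ket s_{\rm env}\ket0\ \longleftrightarrow\ \ket{0\cdots0}_{\rm env}\ket1 ,
\]
and then does nothing. Without intervention it stays in $\ket{0\cdots0}_{\rm env}\ket0$.

Define an event $\mathbf A_s$ as follows. At the $j$th time of block $b$, project onto $\cos(j\theta)\ket0+\sin(j\theta)\ket{s_b}$, or onto $\ket0$ if $s_b=0$. From $t_h$ on, project onto $\ket+=(\ket0+\ket1)/\sqrt2$. The block projectors write $\ket s$ into the environment with an amplitude $\kappa\ge\cos^h\theta$. So $\mathbf A_s$ has quasiprobability $\kappa/2>2\varepsilon$ under $\mathfrak P_s$, and zero under every other $\mathfrak P_{s'}$. An $\varepsilon$-accurate estimate therefore identifies $s$.

We finish with the hybrid argument of Ref.~\cite{BBBV}. Purify the protocol, and let $\Psi_s$ be its final state on $\mathfrak P_s$. With all transpositions omitted, let $\Psi$ be the final state and $\Psi^{(j)}$ the state where the $j$th one would act. The system of that run is then in $\ket0$. If $\Pi^{(j)}_s$ projects its environment onto $\ket s$, then
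\[
\|\Psi_s-\Psi\|\le\sqrt2\sum_{j=1}^N\|\Pi_s^{(j)}\Psi^{(j)}\| .
\]
These projectors are orthogonal for different $s$, so $\sum_s\|\Psi_s-\Psi\|^2\le2N^2$. Let $G_s$ be the projector onto the answer $s$. Since $\sum_s\|G_s\Psi\|^2\le1$,
\[
\sqrt{\tfrac23(d^B-1)}\le\Big(\sum_s\|G_s\Psi_s\|^2\Big)^{1/2}\le1+\sqrt2\,N .
\]
The claim follows from the bound on $B$.
\end{proof}

\vspace{1em}
\emph{The role of quantum memory.} ---
In Born distance, quantum memory can change at most the constant in the exponent. For weaker tasks it matters much more. Say that a protocol has \emph{window} $\tau$ if it uses one run at a time and keeps only classical data after every $\tau$th time of a run and between runs. Within a window it may use any ancillas, and all its operations may be adaptive. Snapshotting with feed-forward has $\tau=1$.

\begin{theorem}\label{thm:memory}
Let $n\ge n_0$ and $2^{-n}\le\varepsilon\le1/16$.

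(a) Consider left KD states of a qubit, and put $\Lambda=\min\{\sqrt{n\ell},\,n/\tau\}$. With window $\tau$, the sample complexity of TST in $\DF$ satisfies
\begin{equation}
\tfrac15\,2^{\Lambda/6}\le N\le2^{O(\Lambda)}(n/\varepsilon)^{O(1)} .
\end{equation}
The upper bound needs at most one ancilla qubit. The same bounds hold for estimating, to error $\varepsilon$, the single quasiprobability with every $A_k=\ket+\bra+$.

(b) For any $d$, and for left or doubled states, one ancilla qubit that lasts a whole run achieves TST in $\DF$ with $O(d^2n^4/\varepsilon^6)$ runs and polynomial postprocessing. The output is a matrix product operator.
\end{theorem}

At fixed error, a memory of any size thus changes $\log N$ by at most a constant factor unless it lasts much longer than $\sqrt n$ steps. A single qubit that lasts the whole run makes the cost polynomial.

Finally we turn to the Schatten $2$-norm used in Ref.~\cite{Jia}. For a qubit, measuring each correlator separately by interferometry takes $O(8^n)$ runs at constant error. Joint measurements reduce this to nearly the number of parameters.

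\begin{theorem}\label{thm:frob}
For left KD states of a qubit and unlimited quantum memory, TST in $\|\cdot\|_2$ with error $\varepsilon\le1/4$ has sample complexity
\begin{equation}
\Omega(4^n/n)\le N\le O(n^34^n/\varepsilon^4).
\end{equation}
\end{theorem}

Theorems~\ref{thm:memory} and~\ref{thm:frob} are proved in Appendices~\ref{app:memory} and~\ref{app:frob}.

\vspace{1em}
\emph{Examples.} ---
(i) Take a closed qubit with initial state $\varrho$ and any unitary dynamics. Averaging over the first Weyl label gives $\E_{\vec\mu}|T|^2=\frac12\Tr\varrho^2\in[\frac14,\frac12]$ for its left state. For closed dynamics, $\DF$ is therefore the relative Frobenius error up to a constant. Strong dissipation can make $\E_{\vec\mu}|T|^2$ exponentially small, and a relative guarantee then needs a correspondingly small $\varepsilon$.

(ii) Up to phases and relabeling, the doubled correlators divided by $d^{2n+2}$ are the entries of the superdensity operator~\cite{Cotler}, which is positive and has unit trace. So for doubled states $\DF$ is the ordinary Frobenius distance between superdensity operators. Theorem~\ref{thm:memory}(b) learns this operator in polynomial time for every process.

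(iii) The two qubit processes of Appendix~\ref{app:memory}, with $\tau=1$, have left states with equal marginals on every set of fewer than $\sqrt{n\ell}/3-1$ times. Their Born distance exceeds $2\varepsilon$. Hence the order of $K$ in Theorem~\ref{thm:IE} cannot be reduced.

\vspace{1em}
\emph{Conclusion and discussion.} ---
We have determined the cost of learning all temporal quasiprobabilities of an arbitrary process, up to an absolute constant in the exponent. In this sense, $n$ time steps cost as much as ordinary tomography of about $\sqrt{n\log(1/\varepsilon)}$ qudits. The two bounds have a common origin. At amplitude $\varepsilon$, a sequence of effects can steer the system this many times, and marginals of this order already determine its quasiprobability.

Several questions remain. Our constants are far apart, so the results are asymptotic and do not establish an advantage for a few time steps. The predictions in Eq.~\eqref{eq:est} are efficient in the size of the data, but we have no comparable algorithm for finding a process that reproduces them. It is also open whether doubled states can be learned in $\DF$ with polynomially many runs and no quantum memory.

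\appendix

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

We build nested subspaces from left to right, as in MPS tomography and its agnostic versions~\cite{MPS}. Each subspace is spanned by sampled columns, an idea from randomized low-rank approximation~\cite{FKV}. First take $\delta=1/3$.

\textbf{Algorithm.} Put $r=\lceil6m/\eta^2\rceil$, $s=qr^2$ and $V_0=\mathbb C$. At stage $k=1,\dots,m$, let $\{e_\beta\}$ be an orthonormal basis of
\[
\mathcal U_k=V_{k-1}\otimes L^2(\nu)\subseteq L^2(\nu^k).
\]
Let $c(y)$ be the projection of $F(\cdot,y)$ onto $\mathcal U_k$. Draw independent suffixes $y_1,\dots,y_r\sim\nu^{m-k}$. For each $j$, draw $s$ independent prefixes $x_{ji}\sim\nu^k$, and let $Z_{ji}$ be the result of a run with setting $(x_{ji},y_j)$. Set
\[
\hat c_j=\frac1s\sum_{i,\beta}Z_{ji}\,\overline{e_\beta(x_{ji})}\,e_\beta,\qquad V_k=\operatorname{span}\{\hat c_1,\dots,\hat c_r\}.
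\]
At stage $m$ the suffix is empty, and we output $\hat F=\hat c_1$.

The $mrs=O(qm^4/\eta^6)$ settings can be drawn in advance. Each $V_k$ is stored as a matrix of size at most $qr\times r$, and these matrices are the MPS tensors. Each value $e_\beta(x)$ is computed by multiplying them.

Given the earlier stages and the suffixes, the errors $\hat c_j-c(y_j)$ are independent and centered, with
\begin{equation}\label{eq:noise}
\E\|\hat c_j-c(y_j)\|^2\le\dim\mathcal U_k/s\le1/r .
\end{equation}

\textbf{Error decomposition.} The projectors $P_k$ onto $V_k\otimes L^2(\nu^{m-k})$ decrease with $k$, and $\hat F$ lies in the range of $P_{m-1}$. By orthogonality,
\begin{equation}\label{eq:pyth}
\|F-\hat F\|^2=\sum_{k<m}\E_{y}\operatorname{dist}(c(y),V_k)^2+\|P_{m-1}F-\hat F\|^2,
\end{equation}
where each summand uses the columns $c(y)$ of its own stage. The last term has mean at most $1/r$ by Eq.~\eqref{eq:noise}.

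\textbf{One stage.} Fix $k<m$ and condition on the earlier stages. The factorization gives $c(y)=Rv(y)$ for a linear map $R$ with $\|R\|_2^2\le\E_x\|u(x)\|^2\le1$. Draw one more independent suffix $y_0$, write $v_j=v(y_j)$, and put
\[
H=I+\sum_{j=1}^rv_jv_j^\dagger,\quad\tilde H=H+v_0v_0^\dagger,\quad a_j=v_j^\dagger H^{-1}v_0 .
\]
Then $v_0-\sum_{j\ge1}a_jv_j=H^{-1}v_0$, so
\begin{equation}\label{eq:res}
c(y_0)-\sum_{j\ge1}a_j\hat c_j=RH^{-1}v_0-\sum_{j\ge1}a_j\big(\hat c_j-c(y_j)\big).
\end{equation}
We use twice that $(t-1)/t^2\le1/4$ for $t\ge1$. First,
\[
\sum_{j\ge1}|a_j|^2=v_0^\dagger H^{-1}(H-I)H^{-1}v_0\le\tfrac14 .
\]
So, given the suffixes, the last sum in Eq.~\eqref{eq:res} is centered with mean square at most $1/(4r)$.

Second, $H^{-1}v_0=(1+v_0^\dagger H^{-1}v_0)\tilde H^{-1}v_0$, and the scalar factor is at most $2$. Since $v_0,\dots,v_r$ are exchangeable,
\begin{align*}
\E\|RH^{-1}v_0\|^2&\le\frac4{r+1}\,\E\sum_{j=0}^r\|R\tilde H^{-1}v_j\|^2\\
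&=\frac4{r+1}\,\E\Tr\big[R\tilde H^{-2}(\tilde H-I)R^\dagger\big]\le\frac1{r+1}.
\end{align*}

Each summand in Eq.~\eqref{eq:pyth} therefore has mean at most $2/r$, and $\E\|F-\hat F\|^2\le2m/r\le\eta^2/3$. Markov's inequality gives the claim for $\delta=1/3$. For general $\delta$, repeat $O(\log(2/\delta))$ times with error $\eta/3$, and return an estimate that is within $2\eta/3$ of more than half of the estimates. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

\textbf{Upper bounds.} In each window, use the standard interferometer~\cite{Ped,LK}. An ancilla in $\ket+$ controls the Weyl operators and is then measured with the POVM
\[
\tfrac14(\ket0+i^{-a}\ket1)(\bra0+i^a\bra1),\qquad a\in\mathbb Z_4 .
\]
For doubled states, the $\ket0$ branch applies the adjoints of the Weyl operators of the additional slots. With weights $i^{-a}$, the POVM elements sum to $\ket0\bra1$. So the product of the weights over the $w=\lceil(n+1)/\tau\rceil$ windows has mean $2^{-w}T(\vec\mu)$.

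Lemma~\ref{lem:sweep}, with uniform $\nu$ and $\eta=2^{-w}\varepsilon$, now achieves TST in $\DF$ using $O(d^2n^42^{6w}/\varepsilon^6)$ runs. The case $w=1$ is part (b). Since $\ket+\bra+=(I+X)/2$, averaging over random strings of $I$ and the Pauli matrix $X$ gives the single quasiprobability in $O(4^w/\varepsilon^2)$ runs.

Alternatively, the proof of Theorem~\ref{thm:main}(a) with error $\varepsilon^2/2$, together with Eq.~\eqref{eq:FB}, solves both tasks in $2^{O(\sqrt{n\ell})}$ runs without memory. The better of the two protocols gives the upper bound in (a).

\textbf{A hard pair of processes.} Let $L$ be the least multiple of $\tau$ exceeding $2\sqrt{n/\ell}$, and use Eqs.~\eqref{eq:blocks} and~\eqref{eq:zeno}. Then $B\ge\Lambda/3-1$, and each block ends with the end of a window. We may assume $B\ge1$, since otherwise the claimed bound is below one.

The environment has a control qubit $\mathsf C$ and a qubit $\mathsf P$ in $\ket+$. For each block $b$ it has a Bell pair $\mathsf G_b\mathsf G_b'$ and two flag qubits $\mathsf F^0_b,\mathsf F^1_b$ in $\ket+$. Controlled swaps let one environment qubit serve as the system during a block, and return it afterwards.

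If $\mathsf C=0$, the system in block $b$ is $\mathsf G_b$ and the flag is $\mathsf F_b^0$. If $\mathsf C=1$, the system is $\mathsf P$ and the flag is $\mathsf F_b^1$. Before each time of the block, $e^{i\theta Z\otimes Z}$ acts on the system and flag. Without intervention these gates multiply to $iZ\otimes Z$, which turns the flag into $\ket-$. If $\mathsf C=0$, the block ends by applying $-iZ\otimes Z$ to undo this.

After the last block, $\mathsf C$ is swapped into the system and nothing else happens. The processes $\mathfrak P_\pm$ differ only in the initial state $\ket\pm$ of $\mathsf C$.

\textbf{Their temporal states are far apart.} Insert operators $X_1,\dots,X_h$ at the block times, and operators with product $Y$ at the remaining times. Let $\psi^c_X$ be the final vector of all qubits other than $\mathsf C$ in branch $c$, and let $\psi^c$ be this vector without insertions. The correlators of $\mathfrak P_+$ and $\mathfrak P_-$ differ by
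\[
\Delta=\bra0Y\ket1\langle\psi^0|\psi_X^1\rangle+\bra1Y\ket0\langle\psi^1|\psi^0_X\rangle .
\]
The second term vanishes, because $\mathsf F^1_1$ is $\ket-$ in $\psi^1$ and $\ket+$ in $\psi_X^0$. Since $\psi^0$ equals the initial state,
\begin{equation}\label{eq:Delta}
\Delta=\bra0Y\ket1\,\E_z\bra+X_he^{i\theta z_hZ}\cdots X_1e^{i\theta z_1Z}\ket+ .
\end{equation}
Here the signs $z_k$ are constant within each block, and independent and uniform across blocks. If some block has no insertion, its factor is $\E_ze^{i\pi zZ/2}=0$. This proves the statement about marginals in Example (iii).

If every inserted operator is $\ket+\bra+$, then $\Delta=\frac12\cos^h\theta>2\varepsilon$.

Uniformly random Pauli insertions act as random decoupling~\cite{VK}. Put $\omega_k=X_k\cdots X_1$ and $\omega_k^\dagger Z\omega_k=\chi_kZ$, with $\chi_0=1$. Equation~\eqref{eq:Delta} becomes
\[
\Delta=\bra0Y\ket1\,\bra+\omega_h\ket+\prod_b\cos\Big(\theta\sum_{k\in b}\chi_{k-1}\Big).
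\]
Up to phases, $\omega_1,\dots,\omega_h,Y$ are independent uniform Pauli matrices, so the three factors have independent moduli. The first two have mean square $1/2$, and the third has mean $\cos^h\theta$. Hence $\DF\ge\frac12\cos^h\theta>2\varepsilon$. Solving either task therefore distinguishes $\mathfrak P_+$ from $\mathfrak P_-$.

\textbf{One run barely distinguishes them.} Fix the classical record before a block. Purify the operations in that block, and refine the final measurement of all ancillas to rank one. This can only help the protocol. For outcome $x$ and flag value $Z=\pm1$, the block acts on the system by an operator $M_{x,\pm}$, with $\sum_xM_{x,\pm}^\dagger M_{x,\pm}=I$.

Put $E_x=(M_{x,+}+M_{x,-})/2$ and $O_x=(M_{x,+}-M_{x,-})/2$. The system and flag evolve as
\[
\phi\otimes\ket+\mapsto E_x\phi\otimes\ket++O_x\phi\otimes\ket- ,
\]
and $\sum_x(E_x^\dagger E_x+O_x^\dagger O_x)=I$. In branch $0$, the amplitude for the Bell pair and flag to return to their initial state is $\lambda_x=-\frac i2\Tr(ZO_x)$. Thus $|\lambda_x|^2\le\frac12\Tr O_x^\dagger O_x$.

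For a unit vector $\phi$, put $p=\sum_x\|E_x\phi\|^2\le1$. Then $\sum_x\Tr E_x^\dagger E_x\ge p$, so $\sum_x|\lambda_x|^2\le1-p/2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:contract}
\sum_x|\lambda_x|\,\|E_x\phi\|\le\sqrt{p(1-p/2)}\le2^{-1/2}.
\end{equation}

Each branch leaves the qubits of the other untouched. For a record $\vec x=(x_1,\dots,x_B)$, the unnormalized branch vectors therefore satisfy
\[
\langle\psi^0_{\vec x}|\psi^1_{\vec x}\rangle=\overline{\lambda_{x_B}\cdots\lambda_{x_1}}\;\bra+E_{x_B}\cdots E_{x_1}\ket+ .
\]
Apply Eq.~\eqref{eq:contract} to $x_B$, then to $x_{B-1}$, and so on. This order allows each block to depend on earlier outcomes, and it gives $\sum_{\vec x}|\langle\psi^0_{\vec x}|\psi^1_{\vec x}\rangle|\le2^{-B/2}$.

This sum is the trace distance between the joint states of the record and $\mathsf C$ under $\mathfrak P_+$ and $\mathfrak P_-$. The rest of the run only processes this state. After $N$ adaptive runs, the total variation distance is at most $N2^{-B/2}$, and success requires it to be at least $1/3$. Hence $N\ge2^{B/2}/3\ge2^{\Lambda/6}/5$. \qed

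\section{Proof of Theorem~\ref{thm:frob}}\label{app:frob}

We use two known results. The random purification channel maps $\varrho^{\otimes N}$, for any state $\varrho$ on $\mathbb C^D$, to $N$ copies of one uniformly random purification $\Psi\in\mathbb C^D\otimes\mathbb C^D$~\cite{Pur}. Hayashi's measurement on these copies returns a unit vector $\hat\Psi$ with density proportional to $|\langle\hat\Psi|\Psi\rangle|^{2N}$~\cite{Hayashi}. The following operator-norm consequence follows the approach of Mele and Bittel~\cite{MB}.

\begin{lemma}\label{lem:op}
Let $D=4r+1$. From $D^2$ copies of a state $\varrho$ on $\mathbb C^D$, one can find a projector $P$ of rank $r$ with $\E\|(I-P)\varrho(I-P)\|=O(1/r)$.
\end{lemma}

\begin{proof}
Take $N=D^2$ above, and regard vectors as $D\times D$ matrices, so that $\varrho=\Psi\Psi^\dagger$. Up to a phase, $\hat\Psi=\sqrt f\,\Psi+\sqrt{1-f}\,\Phi$. Here $f\sim{\rm Beta}(D^2+1,D^2-1)$, and $\Phi$ is an independent uniform unit vector orthogonal to $\Psi$. In particular, $\E[1/f]\le2$.

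Let $G$ be a standard complex Gaussian matrix, and let $G_\perp$ be its component orthogonal to $\Psi$. Jensen's inequality and the standard Gaussian norm bound give
\[
(D^2-1)\,\E\|\Phi\|^2=\E\|G_\perp\|^2\le\E\|G\|^2=O(D).
\]
Let $P$ project onto the top $r$ left singular vectors of $\hat\Psi$. Then $\|(I-P)\hat\Psi\|^2\le1/r$, so
\[
\|(I-P)\varrho(I-P)\|=\|(I-P)\Psi\|^2\le\frac2f\Big(\frac1r+\|\Phi\|^2\Big).
\]
Taking expectations proves the lemma.
\end{proof}

\textbf{Upper bound.} Follow Appendix~\ref{app:sweep} with $F=T$ and uniform $\nu$, but choose $V_k$ differently for $k<m$. Let registers in uniform superposition control the Pauli operators at the first $k$ times. Up to a unitary on the system and environment, one run prepares
\[
2^{-k}\sum_x\ket x\otimes\pi_k(W_{x_k})\cdots\pi_1(W_{x_1})\ket\xi .
\]
Identify the registers with $L^2(\nu^k)$, and let $\varrho_k$ be their reduced state. Each column $T(\cdot,y)$ is the partial inner product of the displayed vector with a unit vector. Hence $T(\cdot,y)T(\cdot,y)^\dagger\le\varrho_k$.

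Measure the projector $\Pi$ onto $\mathcal U_k$, and on failure substitute a fixed state orthogonal to $\mathcal U_k$. This gives a state $\varrho$ of dimension at most $4r+1$, with $c(y)c(y)^\dagger\le\varrho$ for every $y$. Apply Lemma~\ref{lem:op}, and let $V_k$ be the range of $\Pi P$. Then
\[
\operatorname{dist}(c(y),V_k)^2\le\|(I-P)c(y)\|^2\le\|(I-P)\varrho(I-P)\| .
\]
At stage $m$, compute only $\hat c_1$, using $4r^2$ interferometric estimates of $T$ of modulus $2$.

By Eq.~\eqref{eq:pyth}, a total of $O(mr^2)$ runs gives $\E\DF^2=O(m/r)$. Since $\|\cdot\|_2^2=2^m\DF^2$, a suitable $r=O(m2^m/\varepsilon^2)$ and Markov's inequality give the upper bound.

\textbf{Lower bound.} Let $p=\lfloor m/2\rfloor$, and let the environment hold $p$ Bell pairs in a joint state $\Omega$. The process presents one half of each pair in turn. It then applies a unitary $U$ with $U\Omega=\Omega$ to all $2p$ qubits, and presents the same halves again. If $m$ is odd, the last step is trivial and we insert the identity there.

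The correlators $\bra\Omega W_yUW_x\ket\Omega$ are, up to phases, the entries of $U$ in the Bell basis. Hence
\[
\|\Upsilon_U-\Upsilon_{U'}\|_2^2\ge2^{-m}\|U-U'\|_2^2 .
\]
Put $D=4^p-1$. A Haar unitary $V$ on $\Omega^\perp$ satisfies $\mathbb P[\operatorname{Re}\Tr V\ge D/2]\le e^{-c'D^2}$ for an absolute $c'>0$~\cite{Meckes}. Greedy selection gives at least $e^{c'D^2}$ unitaries with pairwise $\|U-U'\|_2^2\ge D$. Their temporal states are more than $1/2$ apart, so TST identifies a uniformly chosen member.

Each run passes $m$ qubits to the experimenter. Each received qubit raises the Holevo information about $U$ by at most two bits, and local operations or returned qubits do not raise it~\cite{CDNT}. Fano's inequality gives $2mN=\Omega(D^2)=\Omega(4^n)$. \qed

\end{document}
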